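# A short convergence proof and counterexamples for a robust SQP method for mathematical programs with linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorems of Liu, Perakis and Sun for their sequential quadratic programming (SQP) method are reexamined. For bounded iterates and bounded, uniformly positive definite Hessian approximations, one monotone sequence shows that every limit point is feasible or is an infeasible stationary point, however the penalty parameter behaves. Their claim that bounded penalty parameters make feasible limit points strongly stationary is false, even under the MPEC linear independence constraint qualification and nondegeneracy. It is proved here when the penalty parameter is also kept above the multipliers of the linearized complementarity constraints, and under either of two additional conditions for the unmodified method. Their claim that unbounded penalty parameters force unbounded multipliers is proved when the iterates approach feasibility, and is shown to depend on the choice of multipliers otherwise.

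**Key words:** mathematical programs with equilibrium constraints, sequential quadratic programming, global convergence, strong stationarity, counterexample

## 1. Introduction

We consider the mathematical program with linear complementarity constraints (MPCC)

$$\min f(x,y)\quad\text{s.t.}\quad z=(x,y,w)\in\mathcal G,\quad y^\top w=0, \tag{1.1}$$

where $f$ is twice continuously differentiable, $x\in\mathbb R^n$, $y,w\in\mathbb R^m$, and

$$\mathcal G=\{z:\ Cx+Dy\le c,\ \ Ax+By=b,\ \ Nx+My-w=q,\ \ y\ge0,\ \ w\ge0\}.$$

Liu, Perakis and Sun [7] proposed an SQP method for (1.1). It combines the relaxation $y_iw_i\le\tau$ of Scholtes [10] with an auxiliary linear program that keeps the quadratic subproblems consistent, in the manner of Burke and Han [2]. Their main result, Theorems 5.5 and 5.8 of [7], makes four assertions about the iterates $z^k$ and penalty parameters $\rho_k$, under boundedness assumptions recalled in Section 2.

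- **(I)** If $\{\rho_k\}$ is bounded, every feasible limit point is strongly stationary, and is Bouligand stationary if the linear independence constraint qualification for MPECs (MPEC-LICQ) holds there.
- **(II)** If $\{\rho_k\}$ is bounded, every infeasible limit point is an infeasible stationary point.
- **(III)** If $\rho_k\to\infty$, the multipliers of the quadratic subproblems are unbounded.
- **(IV)** If $\rho_k\to\infty$, then $(y^k)^\top w^k$ converges. If its limit is nonzero, all limit points are infeasible stationary points.

Our aim is a simpler proof of this result. **It cannot be proved in full as stated, because (I) is false and (III) fails for some admissible multipliers.** Under the same assumptions we obtain the following.

1. Assertions (II) and (IV) hold in full, and the assumption in [7] that the linear programming steps are bounded can be dropped. The proof consists of two lemmas and one passage to the limit. It does not separate bounded from unbounded penalty parameters, and it uses no multipliers of the subproblems.
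2. Assertion (I) fails for a convex quadratic objective with $m=1$, at a nondegenerate limit satisfying the MPEC-LICQ. It holds word for word once a classical safeguard is added to the penalty update. For the unmodified method, it holds if the multipliers are bounded, or if the limit is nondegenerate and $y_i^kw_i^k=O(\tau_k)$ for all $i$. Neither half of the last condition can be dropped.
3. Assertion (III) holds for every choice of multipliers if $(y^k)^\top w^k\to0$. In general it holds for some choice, but not for every choice.

Shifting a penalty function by a lower bound for $f$ and dividing it by the penalty parameter is a known device; see Byrd, Gilbert and Nocedal [3], Burke, Curtis and Wang [1], and recently Oztoprak and Byrd [9]. We add the observation that measuring infeasibility by $\sum_i\max\{y_iw_i,\tau\}$ makes the resulting sequence monotone under changes of $\tau$ as well. The safeguard goes back to Han [5]. Our first example stalls through summable steps, as does Leyffer's counterexample [6] for the penalty interior-point method. Our second builds on the known attraction of SQP iterates to spurious degenerate points; see the example of Leyffer and Munson discussed in [8, Section 5.3]. We know of no earlier correction or other proof of (I)–(IV). All statements about [7] refer to the 2003 report, which we have not compared with the later journal version.

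Section 2 states the algorithm and Section 3 the stationarity concepts. Section 4 contains the convergence proof and Section 5 the counterexamples. Apart from elementary convexity, we use only the KKT theorem for linear constraints and the Minkowski–Weyl theorem that a nonempty polyhedron is the sum of a polytope and a polyhedral cone [4].

Throughout, $f$ is regarded as a function of $z$, $g_k=\nabla f(z^k)$, $e$ is the vector of ones, and $\circ$ is the componentwise product. Maxima, positive parts and inequalities of vectors are componentwise.

## 2. The algorithm

Define

$$h(z,\tau)=\sum_{i=1}^m\max\{y_iw_i,\tau\}=\|(y\circ w-\tau e)_+\|_1+m\tau,$$

which is nondecreasing in $\tau$. The linearization of $y\circ w$ at $z^k$ is

$$L_k(z)=w^k\circ y+y^k\circ w-y^k\circ w^k .$$

**Algorithm 2.1** (*Algorithm 3.3 of [7] with zero tolerance*)

*Step 1.* Choose $z^0\in\mathcal G$, $\tau_0>0$, $\rho_0>0$, $\sigma\in(0,\frac12)$ and $\delta,\beta\in(0,1)$. Set $k=0$.

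*Step 2.* Let $\tilde z^k$ minimize $\sum_i\max\{L_k(z)_i,\tau_k\}$ over $\mathcal G$. Put

$$r^k=\max\{L_k(\tilde z^k),\tau_ke\},\qquad p_k=h(z^k,\tau_k)-e^\top r^k .$$

With a positive definite matrix $H_k$, let $d^k$ solve

$$\min\ \psi_k(d)=g_k^\top d+\tfrac12d^\top H_kd\quad\text{s.t.}\quad z^k+d\in\mathcal G,\quad L_k(z^k+d)\le r^k, \tag{2.1}$$

and let $\eta^k\ge0$ be a multiplier of the last constraint.

*Step 3.* If $\psi_k(d^k)\le\rho_kp_k$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max\{2\rho_k,\psi_k(d^k)/p_k\}$.

*Step 4.* Put $\phi_k(z)=f(z)/\rho_{k+1}+h(z,\tau_k)$ and $\chi_k=p_k-g_k^\top d^k/\rho_{k+1}$. Let $\alpha_k$ be the first $\alpha$ among $1,\beta,\beta^2,\dots$ such that

$$\phi_k(z^k+\alpha d^k)\le\phi_k(z^k)-\sigma\alpha\chi_k . \tag{2.2}$$

*Step 5.* Set $z^{k+1}=z^k+\alpha_kd^k$ and $\tau_{k+1}=\delta\tau_k$. Increase $k$ and return to Step 2.

Some remarks connect this statement with [7].

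- In the notation used there, $\tilde d^k=\tilde z^k-z^k$, $\tilde v^k=r^k-\tau_ke$ and $\Delta_k(d^k)=-\rho_{k+1}\chi_k$. Our $\phi_k$ is their merit function divided by $\rho_{k+1}$, plus $m\tau_k$.
- The backtracking rule is left open in [7]. Our proof uses only that $\alpha_k$ is $1$ or is at least $\beta$ times a rejected trial step in $(0,1]$.
- The method in [7] has a separate null step when $y^k\circ w^k\le\tau_ke$ and $g_k^\top d^k\ge0$. In that case $d=0$ is feasible for (2.1), which forces $d^k=0$, so Steps 3–5 give the same null step. Its stopping test can act only when $y^k\circ w^k=0$.
- Like [7], we study infinite runs. In particular, $p_k\ne0$ whenever Step 3 divides by it.

We also allow the optional *safeguard*

$$\text{after Step 3, replace }\rho_{k+1}\text{ by }\max\{\rho_{k+1},\|\eta^k\|_\infty\}. \tag{2.3}$$

All iterates lie in $\mathcal G$, and $p_k\ge0$ because $z^k$ competes with $\tilde z^k$ in Step 2. Hence, with or without (2.3),

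$$\rho_{k+1}\ge\rho_k,\qquad\psi_k(d^k)\le\rho_{k+1}p_k . \tag{2.4}$$

Finally, the KKT conditions of (2.1) say that $\eta^k\ge0$ is a multiplier if and only if

$$(g_k+H_kd^k)^\top(z-z^k-d^k)+(\eta^k)^\top(L_k(z)-r^k)\ge0\qquad\text{for all }z\in\mathcal G . \tag{2.5}$$

Indeed, taking $z=z^k+d^k$ gives complementary slackness, and (2.5) then states that this point minimizes the Lagrangian over $\mathcal G$.

**Assumption 2.2**

*(1) The sequence $\{z^k\}$ is infinite and bounded.*

*(2) The matrices $H_k$ are symmetric, and there are $\gamma_1\ge\gamma_2>0$ with $\gamma_2\|d\|^2\le d^\top H_kd\le\gamma_1\|d\|^2$ for all $k$ and $d$.*

This is Assumption 5.1 of [7] without the requirement that $\{\tilde d^k\}$ be bounded.

## 3. Stationary properties

For a feasible point $z^*$ of (1.1), let

$$\mathcal F(z^*)=\{z\in\mathcal G:\ y_i=0\text{ if }w_i^*>0,\quad w_i=0\text{ if }y_i^*>0\}.$$

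**Definition 3.1**

*(1) A feasible point $z^*$ is strongly stationary if it is a KKT point of $\min\{f(z):z\in\mathcal F(z^*)\}$.*

*(2) A point $z^*\in\mathcal G$ with $(y^*)^\top w^*>0$ is an infeasible stationary point if it is a KKT point of*

$$\min\{y^\top w:\ z\in\mathcal G\}. \tag{3.1}$$

These are the definitions of [7]. Both problems have linear constraints. So $z^*$ is a KKT point exactly when the objective gradient at $z^*$ has a nonnegative inner product with $z-z^*$ for all nearby $z$ satisfying the constraints.

A feasible point $z^*$ is *Bouligand stationary* if $\nabla f(z^*)^\top d\ge0$ for every tangent direction $d$ of the feasible set of (1.1). Near $z^*$ that set lies in $\mathcal F(z^*)$, so strong stationarity always implies Bouligand stationarity. The point is *nondegenerate* if $y^*+w^*>0$. The MPEC-LICQ holds if the active constraints of $\mathcal G$ have linearly independent gradients.

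The next estimate is needed only for the corrected forms of (I) and (III).

**Lemma 3.2** *Let $z^*$ be feasible, let $z^k\to z^*$ in $\mathcal G$ along an index set $\mathcal K$, and let $\varepsilon>0$. Let $z\in\mathcal F(z^*)$ be sufficiently close to $z^*$, with $y_i=w_i=0$ whenever $y_i^*=w_i^*=0$. Then $L_k(z)\le\varepsilon\,y^k\circ w^k$ for all large $k\in\mathcal K$.*

*Proof.* If $w_i^*>0$, then $y_i=0$ and $L_k(z)_i=(w_i/w_i^k-1)\,y_i^kw_i^k$. The factor in parentheses is below $\varepsilon$ when $z$ and $z^k$ are near $z^*$. The case $y_i^*>0$ is symmetric. In the remaining case $L_k(z)_i=-y_i^kw_i^k\le0$. ∎

## 4. Global convergence

In this section Assumption 2.2 holds, and the safeguard may be used or omitted unless stated otherwise.

**Lemma 4.1** *The sequence $\{d^k\}$ is bounded.*

*Proof.* Write $\mathcal G=\mathcal P+\mathcal C$ with a polytope $\mathcal P$ and a cone $\mathcal C$, and choose $a^k\in\mathcal P$ with $\tilde z^k-a^k\in\mathcal C$. Vectors in $\mathcal C$ have nonnegative $y$ and $w$ parts, and $L_k$ is nondecreasing in $y$ and $w$. Hence $L_k(a^k)\le L_k(\tilde z^k)\le r^k$.

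The bounded vectors $a^k-z^k$ are therefore feasible for (2.1), so $\psi_k(d^k)$ is bounded above. The result follows from $\psi_k(d)\ge\frac12\gamma_2\|d\|^2-\|g_k\|\|d\|$. ∎

Let $\underline f=\inf_kf(z^k)$, which is finite, and define

$$\Phi_k=\frac{f(z^k)-\underline f}{\rho_k}+h(z^k,\tau_k)\ \ge0 .$$

**Lemma 4.2** *The sequence $\{\Phi_k\}$ is nonincreasing, $p_k\to0$, and $\|d^k\|^2/\rho_{k+1}\to0$.*

*Proof.* By (2.4),

$$\chi_k\ge\frac{\gamma_2\|d^k\|^2}{2\rho_{k+1}}\ge0 . \tag{4.1}$$

For $\alpha\in[0,1]$ we have the identity

$$(y^k+\alpha d_y^k)\circ(w^k+\alpha d_w^k)=(1-\alpha)\,y^k\circ w^k+\alpha L_k(z^k+d^k)+\alpha^2d_y^k\circ d_w^k .$$

Since $\max\{L_k(z^k+d^k),\tau_ke\}\le r^k$, convexity of $\max\{\cdot,\tau_k\}$ gives

$$h(z^k+\alpha d^k,\tau_k)\le h(z^k,\tau_k)-\alpha p_k+\tfrac12\alpha^2\|d^k\|^2 .$$

Add Taylor's estimate for $f/\rho_{k+1}$. By Lemma 4.1 and $\rho_{k+1}\ge\rho_0$, there is a constant $\kappa>0$, independent of $k$, such that

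$$\phi_k(z^k+\alpha d^k)\le\phi_k(z^k)-\alpha\chi_k+\kappa\alpha^2 .$$

Thus a rejected trial step satisfies $\kappa\alpha>(1-\sigma)\chi_k$, and so $\alpha_k\ge\min\{1,\beta(1-\sigma)\chi_k/\kappa\}$. Using $\tau_{k+1}\le\tau_k$, then (2.2), then $\rho_{k+1}\ge\rho_k$, we obtain

$$\Phi_{k+1}\le\phi_k(z^{k+1})-\frac{\underline f}{\rho_{k+1}}\le\phi_k(z^k)-\frac{\underline f}{\rho_{k+1}}-\sigma\alpha_k\chi_k\le\Phi_k-\sigma\alpha_k\chi_k .$$

Hence $\alpha_k\chi_k\to0$, and the lower bound on $\alpha_k$ gives $\chi_k\to0$. By (4.1), $\|d^k\|^2/\rho_{k+1}\to0$. Since $\rho_{k+1}\ge\rho_0$, also $d^k/\rho_{k+1}\to0$. Therefore $p_k=\chi_k+g_k^\top d^k/\rho_{k+1}\to0$. ∎

We can now prove the main result. Assertions (II) and (IV) are contained in parts (i) and (ii). Parts (iii) and (iv) are the corrected forms of (I) and (III).

**Theorem 4.3** *Let $\{z^k\}$ be generated by Algorithm 2.1, with or without (2.3), and let Assumption 2.2 hold.*

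*(i) Every limit point of $\{z^k\}$ is a KKT point of (3.1). Hence it is feasible for (1.1) or is an infeasible stationary point.*

*(ii) If $\rho_k\to\infty$, then $(y^k)^\top w^k$ converges. If the limit is nonzero, all limit points are infeasible stationary points.*

*(iii) Suppose that $\{\rho_k\}$ is bounded and that $z^k\to z^*$ along $\mathcal K$, with $z^*$ feasible. Then $z^*$ is strongly stationary, and hence Bouligand stationary, provided that either*

- *(a) $\{\eta^k:k\in\mathcal K\}$ is bounded, or*
- *(b) $z^*$ is nondegenerate and $\{y^k\circ w^k/\tau_k:k\in\mathcal K\}$ is bounded.*

*(iv) If $\rho_k\to\infty$ and $(y^k)^\top w^k\to0$, then $\{\eta^k\}$ is unbounded.*

*Proof.* (i) Let $z^k\to z^*$ along a subsequence, and let $L_*$ be the linearization of $y\circ w$ at $z^*$. For every $z\in\mathcal G$, Step 2 gives

$$h(z^k,\tau_k)-p_k\le\sum_i\max\{L_k(z)_i,\tau_k\}.$$

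Since $p_k\to0$ and $\tau_k\to0$, the limit is $(y^*)^\top w^*\le e^\top L_*(z)_+$.

For $z\in\mathcal G$ near $z^*$ we have $L_*(z)\ge0$. This follows from continuity in the components with $y_i^*w_i^*>0$, and from $L_*(z)_i=w_i^*y_i+y_i^*w_i$ in the others. For such $z$ the inequality reads

$$(w^*)^\top(y-y^*)+(y^*)^\top(w-w^*)\ge0,$$

which is the KKT condition for (3.1).

(ii) The sequence $\Phi_k$ converges, its first term tends to zero, and $0\le h(z^k,\tau_k)-(y^k)^\top w^k\le m\tau_k$. So $(y^k)^\top w^k$ converges. The rest follows from (i).

(iii) By Lemma 4.2, $d^k\to0$. Fix $z\in\mathcal F(z^*)$ close to $z^*$. We claim that the last term of (2.5) has upper limit at most zero along $\mathcal K$.

Under (a), this holds because $r^k\ge0$ and $L_k(z)\to L_*(z)=0$. Under (b), choose $\varepsilon>0$ with $\varepsilon\,y^k\circ w^k\le\tau_ke$ on $\mathcal K$. Lemma 3.2 then gives $L_k(z)\le\tau_ke\le r^k$ for large $k\in\mathcal K$.

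In either case (2.5) yields $\nabla f(z^*)^\top(z-z^*)\ge0$, as required.

(iv) Suppose that $\|\eta^k\|_\infty\le\Lambda$ for all $k$. The safeguard has no effect once $\rho_k\ge\Lambda$, so $\psi_k(d^k)>\rho_kp_k$ for infinitely many $k$. Among these indices take a subsequence with $z^k\to z^*$. The point $z^*$ is feasible.

Put $V_k=\|(y^k\circ w^k-\tau_ke)_+\|_1$. For large $k$ in the subsequence, Lemma 3.2 gives $L_k(z^*)\le\frac12y^k\circ w^k$. Comparing $\tilde z^k$ with $z^*$ in Step 2, we get

$$V_k-p_k\le\|(L_k(z^*)-\tau_ke)_+\|_1\le\tfrac12V_k,$$

so $V_k\le2p_k$. Now (2.5) with $z=z^k$, together with $r^k\ge\tau_ke$, gives

$$\psi_k(d^k)\le(g_k+H_kd^k)^\top d^k\le(\eta^k)^\top(y^k\circ w^k-r^k)\le\Lambda V_k\le2\Lambda p_k .$$

This contradicts $\psi_k(d^k)>\rho_kp_k$ once $\rho_k\ge2\Lambda$. ∎

**Corollary 4.4** *Under Assumption 2.2, assertions (I), (II) and (IV) hold as stated for the algorithm with the safeguard (2.3).*

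*Proof.* Since $\|\eta^k\|_\infty\le\rho_{k+1}$, boundedness of $\{\rho_k\}$ implies condition (a). Apply Theorem 4.3. ∎

Without the safeguard the iterates do not depend on the multipliers, and (III) holds in the following sense.

**Corollary 4.5** *Under Assumption 2.2 and without (2.3), if $\rho_k\to\infty$, then the multipliers can be chosen so that $\{\eta^k\}$ is unbounded.*

*Proof.* By Theorem 4.3 (ii) and (iv), we may assume that $\lim(y^k)^\top w^k>0$. Since $p_k\to0$, we have $r^k\ne\tau_ke$ for large $k$. Then no $z\in\mathcal G$ satisfies $L_k(z)<r^k$, because such a point would improve on $\tilde z^k$.

Separating $L_k(\mathcal G)-r^k$ from the open negative orthant gives a nonzero $\tilde\eta\ge0$ with $\tilde\eta^\top(L_k(z)-r^k)\ge0$ on $\mathcal G$. By (2.5), $\eta^k+t\tilde\eta$ is a multiplier for every $t\ge0$. ∎

## 5. Counterexamples

All three examples use the algorithm without the safeguard. They satisfy the whole of Assumption 5.1 of [7], including boundedness of $\{\tilde d^k\}$. In each of them $y^k\circ w^k\not\le\tau_ke$ for every $k$, so neither the null step nor the stopping test of [7] occurs.

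**Example 5.1** (*Assertion (I) fails at a nondegenerate point*) Consider

$$\min\ \tfrac74x_1^2-x_2\quad\text{s.t.}\quad x_2\le3,\quad x_2-w=0,\quad0\le w\perp y\ge0 .$$

Take $\sigma=0.01$, $\delta=0.1$ and $\rho_0=1$, as in the experiments of [7]. Take also $H_k=I$, $\beta=\frac12$, $\tau_0=0.1$ and $z^0=(1,2,1,2)$. We show by induction that

$$x_1^k=(-\tfrac34)^k,\qquad y^k=2^{-k},\qquad x_2^k=w^k=2+\tfrac1{16}(1-5^{-k}),\qquad\rho_k=1 . \tag{5.1}$$

Assume (5.1) at iteration $k$ and drop the index. Put $t=\tau/y=5^{-k}/10$, and note that $t\le y/10$ and $y\le x_1^2$. Since $L_k(0)=-yw<\tau$, we may take $\tilde z^k=0$, and every solution of the linear program gives $r=\tau$ and $p=yw-\tau$.

Write $d_1$ for the step in $x_1$ and eliminate the step in $x_2$, which equals $d_w$. Then (2.1) becomes

$$\min\ \tfrac72x_1d_1+\tfrac12d_1^2-d_w+d_w^2+\tfrac12d_y^2$$

$$\text{s.t.}\quad w(y+d_y)+yd_w\le\tau,\qquad y+d_y\ge0,\qquad0\le w+d_w\le3 .$$

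Its solution is $d_1=-\frac72x_1$, $d_y=-y$, $d_w=t$. Indeed, the KKT conditions hold with the positive multipliers $\eta=(1-2t)/y$ and $\eta w-y$ for the first two constraints. Moreover $\psi_k(d)\le\frac12y^2\le p$, so the penalty parameter remains $1$.

For the line search, we have $t+p\le3y\le3x_1^2$ and $\chi=\frac{49}4x_1^2+t+p\le16x_1^2$.

- The step $\alpha=1$ raises $\frac74x_1^2$ by $\frac{147}{16}x_1^2$ and lowers the rest of $\phi_k$ by only $t+p$. It is rejected.
- The step $\alpha=\frac12$ lowers $\frac74x_1^2$ by $\frac{49}{64}x_1^2>\frac12\sigma\chi$, and also lowers both $-x_2$ and $h$. It is accepted.

This gives (5.1) at iteration $k+1$.

The iterates converge to the feasible point $z^*=(0,\frac{33}{16},0,\frac{33}{16})$. It is nondegenerate. The only active constraints are $x_2-w=0$ and $y\ge0$, so the MPEC-LICQ holds. Yet $(0,1,0,1)$ is a feasible direction along which $f$ has derivative $-1$. Thus $z^*$ is neither Bouligand stationary nor strongly stationary.

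The proof of (I) in [7] infers from $d^k\to0$ that $d=0$ solves the subproblem at $z^*$. Here $d^k\to0$, but the subproblem at $z^*$ with $\tau=0$ has a solution with $d_w=\frac12$.

**Example 5.2** (*Assertion (I) fails with unit steps and $y^kw^k=O(\tau_k)$*) Consider

$$\min\ \tfrac1{12}x_1^2-x_2-y\quad\text{s.t.}\quad x_2\le3,\quad y\le3,\quad x_2-w=0,\quad0\le w\perp y\ge0 .$$

Take $H_k=\operatorname{diag}(1,\frac12,1,\frac12)$, $\rho_0=1$, $\tau_0=\frac13$, $\delta=\frac49$, $z^0=(12,1,1,1)$, and any $\sigma\in(0,\frac12)$. With $t=(\frac23)^k$ we have $\tau_k=t^2/3$, and we claim that

$$x_1^k=12(\tfrac56)^k,\qquad x_2^k=y^k=w^k=t,\qquad\rho_k=1 .$$

Assume this at iteration $k$, and put $a=(x_1^k)^2/36=4(\frac{25}{36})^k\ge4t$. As before we may take $\tilde z^k=0$, and $r=\tau$, $p=\frac23t^2$. The linearized constraint is $d_y+d_w\le-\frac23t$. The solution of (2.1) is $d_1=-x_1/6$, $d_y=d_w=-t/3$, with $\eta=(1+t/3)/t$. Hence

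$$\psi_k(d)=-\tfrac12a+\tfrac23t+\tfrac19t^2<0,\qquad\chi=a-\tfrac23t+\tfrac23t^2\le a .$$

The penalty parameter is unchanged. The unit step lowers $h$, and it lowers $f$ by $\frac{11}{12}a-\frac23t\ge\frac34a$. It is therefore accepted, which proves the claim.

The limit is the origin, where the MPEC-LICQ holds and $(0,0,1,0)$ is a feasible descent direction. So (I) fails for every backtracking rule that begins with the unit step. Since $y^kw^k=3\tau_k$, nondegeneracy cannot be removed from condition (b) of Theorem 4.3. Example 5.1 shows that the other half of (b) cannot be removed either.

**Example 5.3** (*Assertion (III) fails for a bounded choice of multipliers*) Let $f=0$, $n=1$, $m=2$, and

$$\mathcal G=\{z:\ -1\le x\le1,\quad y=(3+x,\,3-x),\quad w=y\}.$$

This MPCC is infeasible, as [7] permits. Take $H_k=I$, $\tau_0=1$, $\beta=\frac12$, and an irrational $x^0\in(0,\frac12)$.

Suppose that $s=x^k$ is irrational and $|s|\le\frac12$. On $\mathcal G$,

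$$L_k(z)=\big((3+s)(3-s+2x),\ (3-s)(3+s-2x)\big).$$

Both components exceed $\tau_k$, and their sum is $18-2s^2+4sx$. Hence $\tilde x^k=-\operatorname{sign}s$ and $p_k=4|s|(1+|s|)>0$. One component increases with $x$ and the other decreases, so $\tilde z^k-z^k$ is the only feasible point of (2.1). Thus

$$d_x^k=-(1+|s|)\operatorname{sign}s,\qquad\psi_k(d^k)=\tfrac52(1+|s|)^2 .$$

Since $\phi_k=18+2x^2$ on $\mathcal G$, condition (2.2) is equivalent to $\alpha(1+|s|)\le2(1-\sigma)|s|$. So $\alpha_k$ is a rational number below $1$, and $x^{k+1}=(1-\alpha_k)s-\alpha_k\operatorname{sign}s$ is irrational with $|x^{k+1}|\le|s|$. The run is therefore infinite. By Lemma 4.2, $p_k\to0$, and (2.4) gives $\rho_{k+1}\ge5/(2p_k)\to\infty$.

Now assign zero multipliers to the inequalities defining $\mathcal G$. Both linearized constraints are active, and after eliminating $y$ and $w$ the KKT conditions of (2.1) reduce to

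$$5d_x^k+2(3+s)\eta_1-2(3-s)\eta_2=0,\qquad\eta\ge0 .$$

There is a solution with one component zero and $\|\eta\|_\infty\le\frac32$. The multipliers of the four equations defining $\mathcal G$ then solve a fixed linear system of full column rank with bounded right-hand side. So the entire multiplier sequence is bounded although $\rho_k\to\infty$.

The proof of (III) in [7] rests on the inequality $\psi_k(d^k)\le\|\eta^k\|_\infty p_k$. It fails here because the linear program raises one violation in order to lower the other.
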